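# A SHORT PROOF OF TWO STRONG CONVERGENCE THEOREMS FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT-SETS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Guan and Yang proved the strong convergence of two perturbed viscosity algorithms for a consistent split feasibility problem with multiple output-sets, where the sets are given by convex functions whose subdifferentials are bounded on bounded sets. We give one short proof of both theorems. It rests on an alternative: each step either shrinks the distance to the solution by a prescribed factor, or lands close to the solution. No preliminary bound on the iterates is needed, and the lemmas of Xu, Maingé and He–Yang on real sequences are not used. Of the two conditions originally imposed on the perturbations, either one suffices.

2020 *Mathematics Subject Classification.* Primary 90C30; Secondary 47H10.

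*Key words and phrases.* Split feasibility problem with multiple output-sets, viscosity method, strong convergence, self-adaptive step size, bounded perturbation resilience.

## 1. Introduction

Given closed convex sets $C$ and $Q$ in two real Hilbert spaces and a bounded linear operator $A$ between the spaces, the split feasibility problem of Censor and Elfving [4] asks for a point $x^*\in C$ with $Ax^*\in Q$. The standard method for it is Byrne's CQ algorithm [3]. Versions with several sets and with several operators were introduced in [5] and [11], respectively.

Zhang, Guan and Yang [17] combined these versions. For real Hilbert spaces $H,H_1,\dots,H_r$ and bounded linear operators $A_j:H\to H_j$, their problem is to find

$$x^*\in S=\bigcap_{i=1}^t C_i\cap\bigcap_{j=1}^r A_j^{-1}(Q_j), \tag{1.1}$$

where $C_i=\{x\in H:c_i(x)\le0\}$ and $Q_j=\{y\in H_j:q_j(y)\le 0\}$ for convex functions $c_i$ and $q_j$. As in Yang's relaxed method [15], at step $n$ these sets are replaced by the half-spaces

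$$\begin{aligned}
C_i^n&=\{x: c_i(p_n)\le\langle \xi_i^n,p_n-x\rangle\}, &&\xi_i^n\in\partial c_i(p_n),\\
Q_j^n&=\{y: q_j(A_jp_n)\le\langle \zeta_j^n,A_jp_n-y\rangle\}, &&\zeta_j^n\in\partial q_j(A_jp_n),
\end{aligned} \tag{1.2}$$

built at a current point $p_n$. With fixed weights $l_i,\lambda_j>0$, put

$$\begin{aligned}
f_n(x)&=\frac12\sum_{i=1}^t l_i\|(I-P_{C_i^n})x\|^2+\frac12\sum_{j=1}^r\lambda_j\|(I-P_{Q_j^n})A_jx\|^2,\\
\nabla f_n(x)&=\sum_{i=1}^t l_i(I-P_{C_i^n})x+\sum_{j=1}^r\lambda_jA_j^*(I-P_{Q_j^n})A_jx.
\end{aligned} \tag{1.3}$$

The iteration of [17] is of viscosity type [10]:

$$y_n=x_n+e_n,\qquad x_{n+1}=\alpha_ng(y_n)+(1-\alpha_n)\bigl(y_n-\tau_n\nabla f_n(y_n)\bigr). \tag{1.4}$$

Here $g$ is a strict contraction and $e_n$ is a perturbation. The step size $\tau_n$ either stays in an interval determined by the norms $\|A_j\|$ or follows a self-adaptive rule modelled on that of López et al. [8]. Under the assumptions recalled in Section 3, Theorems 3.1 and 3.2 of [17] state that $x_n$ converges strongly to the fixed point $z$ of $P_Sg$.

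The proofs of such theorems that we know follow a common plan. One first bounds the whole sequence, then derives a recursion for $\|x_n-z\|^2$, and finally applies a lemma on real sequences. Maingé [9] distinguishes two cases, according to whether the distances eventually decrease. His argument and Xu's lemma [14] are packaged in the lemmas of Saejung and Yotkaew [12] and of He and Yang [7], the latter being the one used in [17]. The shortest route known to us avoids the two cases by showing that the upper limit of the remainder in Xu's lemma is finite, and then passing to a subsequence that attains it (cf. [13, 16]). It still needs the preliminary bound and Xu's lemma. For related general theorems on quasi-nonexpansive mappings see [1, 6], and for a recent finite-dimensional treatment, again through a scalar lemma, see [2].

Our proof starts from Maingé's idea of singling out the indices at which the distance to $z$ behaves badly, but it changes the test. Instead of the steps at which the distance increases, we take those at which

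$$\|x_{n+1}-z\|^2>(1-\theta\alpha_n)\|y_n-z\|^2,$$

where $\theta$ is half the rate available from the contraction $g$. At these steps the unused half of the rate gives an inequality, (3.6) below, which is no longer a recursion and contains no perturbation term. That one inequality yields boundedness, asymptotic feasibility and convergence along these steps. All other steps contract by definition. The one-step estimates leading to it are standard; the simplification lies in the choice of the test.

Section 2 collects the elementary facts we need. Section 3 proves both theorems, and Section 4 records two consequences.

## 2. Preliminaries

For a nonempty closed convex set $D$ in a real Hilbert space, the metric projection $P_D$ is nonexpansive, and $P_Dx$ is the unique point of $D$ such that

$$\langle x-P_Dx,\,y-P_Dx\rangle\le0\qquad\text{for all } y\in D. \tag{2.1}$$

We use the convexity of $\|\cdot\|^2$ and the inequality

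$$\|u+u'\|^2\le\|u\|^2+2\langle u',u+u'\rangle, \tag{2.2}$$

whose two sides differ by $\|u'\|^2$. We also use Banach's contraction principle, the weak continuity of bounded linear operators, and the fact that a bounded sequence has a weakly convergent subsequence.

**Lemma 2.1.** *For $k=1,\dots,m$, let $\omega_k>0$, let $B_k$ be a bounded linear operator from $H$ into a real Hilbert space, and let $D_k$ be a closed convex subset of that space. Let $y,z\in H$ with $B_kz\in D_k$ for all $k$, and put*

$$R_k=(I-P_{D_k})B_ky,\quad F=\frac12\sum_k\omega_k\|R_k\|^2,\quad G=\sum_k\omega_kB_k^*R_k,\quad L=\sum_k\omega_k\|B_k\|^2.$$

*Then $\langle G,y-z\rangle\ge2F$ and $\|G\|^2\le2LF$.*

*Proof.* By (2.1),

$$\langle R_k,B_ky-B_kz\rangle=\|R_k\|^2+\langle R_k,P_{D_k}B_ky-B_kz\rangle\ge\|R_k\|^2.$$

Summing with the weights $\omega_k$ gives the first inequality. The second follows from $\|G\|\le\sum_k\omega_k\|B_k\|\|R_k\|$ and the Cauchy–Schwarz inequality. □

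## 3. Main results

The standing assumptions are those of [17].

- (A1) $S\neq\emptyset$.
- (A2) The functions $c_i:H\to\mathbb R$ and $q_j:H_j\to\mathbb R$ are convex and weakly lower semicontinuous.
- (A3) Their subdifferentials are nonempty at every point and bounded on bounded sets.

Throughout, $x_1\in H$ is arbitrary, $\{\alpha_n\}\subset(0,1)$, and $g:H\to H$ is a contraction with coefficient $c\in[0,1)$. Since $S$ is closed and convex, the contraction $P_Sg$ has a unique fixed point $z$. By (2.1), $z$ is the unique point of $S$ such that

$$\langle (I-g)(z),y-z\rangle\ge0\qquad\text{for all } y\in S. \tag{3.1}$$

In [17] the half-spaces are defined at $x_n$, while the proofs use them at $y_n$. To cover both readings, we allow any $p_n\in\{x_n,y_n\}$ in (1.2).

It is convenient to put all constraints in one list. For $k=1,\dots,t+r$, let $(B_k,h_k,\omega_k,D_k^n,s_k^n)$ run through the tuples $(I,c_i,l_i,C_i^n,\xi_i^n)$ and $(A_j,q_j,\lambda_j,Q_j^n,\zeta_j^n)$. Then

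$$S=\{x:h_k(B_kx)\le0\text{ for all }k\},\qquad D_k^n=\{u:h_k(B_kp_n)\le\langle s_k^n,B_kp_n-u\rangle\}.$$

Write

$$R_k^n=(I-P_{D_k^n})B_ky_n,\quad F_n=f_n(y_n),\quad G_n=\nabla f_n(y_n),\quad L=\sum_il_i+\sum_j\lambda_j\|A_j\|^2.$$

The subgradient inequality shows that $B_kz\in D_k^n$. Hence Lemma 2.1 gives

$$\langle G_n,y_n-z\rangle\ge2F_n,\qquad\|G_n\|^2\le2LF_n. \tag{3.2}$$

**Algorithm 1.** Generate $\{x_n\}$ by (1.4) with prescribed step sizes $\tau_n$.

**Theorem 3.1.** *Assume (A1)–(A3) and the following conditions:*

- (C1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (C2) $0<a\le\tau_n\le b<\min\Bigl\{\dfrac1{t\max_il_i},\dfrac1{r\max_j\|A_j\|^2\max_j\lambda_j}\Bigr\}$;
- (C3) $\sum_n\|e_n\|<\infty$.

*Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the solution $z\in S$ of (3.1).*

*Proof.* Condition (C2) implies $bL<2$. By (3.2), the constant $\kappa=\min\{a,4-2bL\}>0$ therefore satisfies

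$$\tau_n\|G_n\|^2\le(4-\kappa)F_n,\qquad\tau_n\ge\kappa\min\{1,F_n\}. \tag{3.3}$$

Nothing else about the step sizes will be used.

*Step 1. The basic inequality.* Put $w_n=y_n-\tau_nG_n$, $v=g(z)-z$ and $\theta=(1-c^2)/2$. By (3.2) and (3.3),

$$\|w_n-z\|^2\le\|y_n-z\|^2-4\tau_nF_n+\tau_n^2\|G_n\|^2\le\|y_n-z\|^2-\kappa\tau_nF_n. \tag{3.4}$$

We have

$$x_{n+1}-z=\bigl[\alpha_n(g(y_n)-g(z))+(1-\alpha_n)(w_n-z)\bigr]+\alpha_nv.$$

So (2.2), the convexity of $\|\cdot\|^2$ and (3.4) give

$$\|x_{n+1}-z\|^2\le(1-2\theta\alpha_n)\|y_n-z\|^2-\kappa(1-\alpha_n)\tau_nF_n+2\alpha_n\langle v,x_{n+1}-z\rangle. \tag{3.5}$$

Let

$$J=\{n:\|x_{n+1}-z\|^2>(1-\theta\alpha_n)\|y_n-z\|^2\}.$$

Since $1-2\theta\alpha_n\le(1-\theta\alpha_n)^2$, for $n\in J$ the first term on the right of (3.5) is at most $(1-\theta\alpha_n)\|x_{n+1}-z\|^2$. Thus

$$\theta\|x_{n+1}-z\|^2+\kappa\,\frac{1-\alpha_n}{\alpha_n}\,\tau_nF_n\le2\langle v,x_{n+1}-z\rangle,\qquad n\in J. \tag{3.6}$$

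*Step 2. If $J$ is infinite, then $x_{n+1}\to z$ along $J$.* In this step $n$ runs through $J$ only.

By (3.6), $\|x_{n+1}-z\|\le2\|v\|/\theta$. Hence $y_n$ is bounded, by the definition of $J$ and $\theta\alpha_n\le 1/2$. The right side of (3.6) is also bounded, so $\alpha_n\to0$ forces $\tau_nF_n\to0$. Now (3.3) gives $F_n\to0$ and $\|w_n-y_n\|^2\le4\tau_nF_n\to0$. Therefore

$$R_k^n\to0,\qquad x_{n+1}-y_n=\alpha_n(g(y_n)-y_n)+(1-\alpha_n)(w_n-y_n)\to0.$$

Moreover $\|p_n-y_n\|\le\|e_n\|\to0$, so $p_n$ is bounded, and by (A3) so is $s_k^n$. Since $P_{D_k^n}B_ky_n\in D_k^n$,

$$h_k(B_kp_n)\le\langle s_k^n,\,B_k(p_n-y_n)+R_k^n\rangle\to0.$$

Any weak cluster point $x^*$ of $x_{n+1}$ is also one of $p_n$. By (A2) it satisfies $h_k(B_kx^*)\le0$ for all $k$. Thus $x^*\in S$, and $\langle v,x^*-z\rangle\le0$ by (3.1). As $x_{n+1}$ is bounded, this means that $\limsup\langle v,x_{n+1}-z\rangle\le0$. Then (3.6) gives $x_{n+1}\to z$.

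*Step 3. Conclusion.* Let $d_N=\sup\{\|x_{n+1}-z\|:n\in J,\ n\ge N\}$, with $\sup\emptyset=0$. By Step 2, $d_N\to0$. Put $\sigma_n=(1-\theta\alpha_n)^{1/2}$. By the definition of $J$, every $n\ge N$ satisfies

$$\|x_{n+1}-z\|\le\max\{d_N,\ \sigma_n\|x_n-z\|+\|e_n\|\}. \tag{3.7}$$

Induction on $n\ge N$ yields

$$\|x_n-z\|\le\|x_N-z\|\prod_{\nu=N}^{n-1}\sigma_\nu+d_N+\sum_{\nu=N}^{n-1}\|e_\nu\|.$$

The product tends to $0$ because $\sum_n\alpha_n=\infty$. Letting $n\to\infty$ and then $N\to\infty$, we obtain $x_n\to z$. □

The second algorithm does not require the norms $\|A_j\|$.

**Algorithm 2.** Generate $\{x_n\}$ by (1.4) with

$$\tau_n=\frac{\rho_nf_n(y_n)}{\|\nabla f_n(y_n)\|^2+\varepsilon_n},\qquad\varepsilon_n>0.$$

**Theorem 3.2.** *Assume (A1)–(A3), (C1), (C3) and the following conditions:*

- (C4) $\inf_n\rho_n(4-\rho_n)>0$;
- (C5) $\sup_n\varepsilon_n<\infty$.

*Then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to the solution $z\in S$ of (3.1).*

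*Proof.* It suffices to verify (3.3). By (C4), there is $\delta>0$ with $\delta\le\rho_n\le4-\delta$ for all $n$. Let $E=\sup_n\varepsilon_n$. Then $\tau_n\|G_n\|^2\le\rho_nF_n\le(4-\delta)F_n$, and by (3.2),

$$\tau_n\ge\frac{\delta F_n}{2LF_n+E}\ge\frac{\delta}{2L+E}\min\{1,F_n\}.$$

Thus (3.3) holds with $\kappa=\min\{\delta,\ \delta/(2L+E)\}$. □

**Remark 3.3.** Theorems 3.1 and 3.2 of [17] assume both $\sum_n\|e_n\|<\infty$ and $\|e_n\|/\alpha_n\to0$, so they are contained in the theorems above. The second condition alone is also sufficient. Indeed, Steps 1 and 2 use only $e_n\to0$. Put

$$M_N=\max\Bigl\{d_N,\ \sup_{n\ge N}\frac{2\|e_n\|}{\theta\alpha_n}\Bigr\},$$

so that $M_N\to0$. Since $1-\sigma_n\ge\theta\alpha_n/2$, we have $\|e_n\|\le(1-\sigma_n)M_N$ for $n\ge N$. Induction in (3.7) then gives $\|x_n-z\|\le\|x_N-z\|\prod_{\nu=N}^{n-1}\sigma_\nu+M_N$, and again $x_n\to z$.

## 4. Corollaries

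**4.1. Bounded perturbation resilience.** This property [17, Definition 2.3] concerns perturbations $e_n=\beta_nu_n$ with $\beta_n\ge0$, $\sum_n\beta_n<\infty$ and $\{u_n\}$ bounded. Such perturbations need not satisfy $\|e_n\|/\alpha_n\to0$, but they do satisfy (C3). This proves the following.

**Corollary 4.1.** *Under the remaining hypotheses of Theorem 3.1 or Theorem 3.2, the corresponding algorithm converges strongly to $z$ for every perturbation of this form.*

The choice $u_n=(x_n-x_{n-1})/\max\{1,\|x_n-x_{n-1}\|\}$, with $x_0$ arbitrary, gives the inertial term used in the experiments of [17].

**4.2. Exact projections.** The same proof covers the algorithms without relaxation.

**Corollary 4.2.** *Let $C_i$ and $Q_j$ be arbitrary closed convex sets with $S\ne\emptyset$, and use $P_{C_i}$ and $P_{Q_j}$ in (1.3) in place of $P_{C_i^n}$ and $P_{Q_j^n}$. Then Algorithm 1 under (C1)–(C3), and Algorithm 2 under (C1) and (C3)–(C5), converge strongly to $z$.*

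*Proof.* Take $p_n=y_n$, $c_i=\operatorname{dist}(\cdot,C_i)$ and $q_j=\operatorname{dist}(\cdot,Q_j)$. These functions are convex and $1$-Lipschitz, so (A2) and (A3) hold. If $y_n\in C_i$, then both $P_{C_i}$ and $P_{C_i^n}$ fix $y_n$. Otherwise, take the subgradient $\xi_i^n=(y_n-P_{C_i}y_n)/\|y_n-P_{C_i}y_n\|$. Then $C_i^n=\{x:\langle\xi_i^n,x-P_{C_i}y_n\rangle\le0\}$, so again $P_{C_i^n}y_n=P_{C_i}y_n$. In the same way, $P_{Q_j^n}A_jy_n=P_{Q_j}A_jy_n$. Theorems 3.1 and 3.2 therefore apply. □

This includes the closed convex sets considered in [17, Section 4], namely fixed point sets of nonexpansive mappings and solution sets of variational inequalities for inverse strongly monotone operators.
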